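# Implicit Regularization at the Information-Theoretic Limit: Matrix Factorization with a Decaying Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the factorization $W=UU^\top$, started near the origin, is observed to recover low-rank matrices from fewer measurements than nuclear norm minimization. We prove that for targets with decaying eigenvalues its sample complexity is asymptotically optimal, including the leading constant. Let $W^*$ be a $d\times d$ positive semidefinite matrix of rank $r$, with each eigenvalue at most $1-\gamma$ times the previous one. It has $n_r=dr-r(r-1)/2$ degrees of freedom. We show that $n_r+O(\gamma^{-6}d)$ Gaussian measurements suffice for gradient flow on the square loss to recover $W^*$ exactly as the initialization vanishes. No perturbation, regularizer or knowledge of the rank is used. For $r\ll d$, nuclear norm minimization needs about $3n_r$ measurements. We also prove that in this regime gradient flow follows every phase of Greedy Low-Rank Learning, with no assumption on its trajectory.

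## 1 Introduction

An overparameterized model can fit its data in many ways, and the optimizer decides which fit is returned. Matrix sensing is a standard setting for studying this choice. One observes $m$ linear measurements of a low-rank matrix $W^*\succeq0$, writes $W=UU^\top$ with no rank constraint, and runs Gradient Flow (GF) on $U$.

Gunasekar et al. (2017) conjectured that GF with vanishing initialization selects the solution of least nuclear norm. Experiments of Arora et al. (2019) suggested that it does better when data are scarce. Li, Luo and Lyu (2021) refuted the conjecture with a $4\times4$ example and proposed another description, *Greedy Low-Rank Learning* (GLRL), which raises the rank by one in each phase. They proved that GF follows the first phase, and obtained the later phases under assumptions on the trajectory. Their experiments show GLRL recovering a matrix that nuclear norm minimization misses.

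The purpose of describing an implicit bias is to explain generalization. So we ask how much data this bias needs. No method can identify a rank-$r$ matrix from fewer measurements than its $n_r$ degrees of freedom. We show that GF nearly meets this bound.

**Theorem 1.1** (Theorem 5.1, informal). *If the eigenvalues of $W^*$ decay at any fixed geometric rate, then GF with infinitesimal initialization recovers $W^*$ from $n_r+O(d)$ Gaussian measurements.*

**Our Contributions.** The excess $O(d)$ depends on neither the rank nor the condition number, so the sample size is $(1+O(1/r))\,n_r$. For $1\ll r\ll d$ this is a third of what nuclear norm minimization requires. In particular, the nuclear norm conjecture fails on typical Gaussian instances (Section 6).

The proof has two main ingredients.

1. A restricted isometry property for a partial inverse of the measurement operator. It holds with only $O(d)$ spare measurements and controls every phase of GLRL.
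2. An analytic continuation in the number of measurements. It proves that GF is almost surely aligned with GLRL at every saddle.

The result requires spectral decay, concerns continuous time, and does not quantify how small the initialization must be.

## 2 Related Works

**Small Initialization and Recovery.** Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) proved recovery under the restricted isometry property (RIP). For Gaussian measurements the latter needs $m\gtrsim\kappa^8r^2d$, where $\kappa$ is the condition number. Jin et al. (2023) proved incremental learning for $m\gtrsim\kappa_*^9r^3d$, where $\kappa_*$ is the top eigenvalue divided by the smallest eigenvalue gap. With known rank and spectral initialization, Stöger and Zhu (2025) need $m\gtrsim\kappa^2rd$. These works give rates for discrete steps, which we do not. None of them reaches the regime where nuclear norm minimization fails.

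**Saddle-to-Saddle Dynamics.** Jacot et al. (2021) conjectured a counterpart of GLRL for linear networks. Pesme and Flammarion (2023) determined the limiting trajectory for diagonal networks. Martin, Biroli and Bach (2026) use mean-field methods and simulations to conjecture a recovery threshold for unregularized GF when $r$ is proportional to $d$.

**Sharp Thresholds.** The threshold for nuclear norm minimization is known (Donoho et al., 2013; Amelunxen et al., 2014). Purpose-built nonconvex algorithms come close to $n_r$ in experiments (Tanner and Wei, 2013; Romanov and Gavish, 2018). That decaying amplitudes help greedy methods is familiar from sparse recovery and coding (Davenport and Wakin, 2010; Joseph and Barron, 2014). Our Gaussian computation extends the least-squares certificate of Candès and Recht (2013). Our test for alignment is modeled on the Evans function (Alexander et al., 1990).

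## 3 Background

**Notations.** Let $\mathbb S_d$ be the space of symmetric matrices with the trace inner product, and let $\mathcal M_k$ be the manifold of positive semidefinite (PSD) matrices of rank $k$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The letters $C,c$ denote positive absolute constants.

**Matrix Sensing.** The target is $W^*=\sum_i\sigma_iv_iv_i^\top\succeq0$, with orthonormal $v_i$. The following assumption is in force throughout. It allows $W^*$ to have rank $r$ or larger.

**Assumption 3.1.** $1\le r<d$, $\ 1/d\le\gamma\le1/2$, $\ \sigma_r>0$, and $\sigma_{i+1}\le(1-\gamma)\sigma_i$ for all $i<d$.

A measurement operator is a linear map $\mathcal A:\mathbb S_d\to\mathbb R^m$, with $(\mathcal AW)_i=\langle A_i,W\rangle$. It is *Gaussian* if the $A_i$ are independent standard Gaussian vectors of $\mathbb S_d$. Put
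$$Q=\mathcal A^*\mathcal A,\qquad f(W)=\tfrac12|\mathcal A(W-W^*)|^2,\qquad G(W)=-\nabla f(W)=Q(W^*-W).$$

Let $\Pi_k$ be the projector onto $\operatorname{span}(v_1,\dots,v_k)$, and let $\Pi_k^\perp=I-\Pi_k$. We split $\mathbb S_d=T_k\oplus N_k$ by $X_N=\Pi_k^\perp X\Pi_k^\perp$ and $X_T=X-X_N$. Then $\dim T_k=n_k:=dk-k(k-1)/2$.

**Gradient Flow.** GF on $\frac12f(UU^\top)$ is $\dot U=G(UU^\top)U$. The product $W=UU^\top$ satisfies
$$\dot W=G(W)W+WG(W).\tag{1}$$
We write $\phi(W_0,t)$ for the solution from $W_0\succeq0$. It exists for all $t\ge0$ because $f\ge0$, and its rank is constant.

**Greedy Low-Rank Learning** (Li, Luo and Lyu, 2021). Fix a small $\epsilon>0$ and set $\overline W_0=0$. If $G(\overline W_{k-1})$ has a positive eigenvalue, phase $k$ takes its top unit eigenvector $u_k$ and sets
$$\overline W_k=\lim_{t\to\infty}\phi(\overline W_{k-1}+\epsilon u_ku_k^\top,t).$$
The *limiting trajectory* $W_k^G(t)$, $t\in\mathbb R$, is the limit of this solution as $\epsilon\to0$, after a shift of time.

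## 4 Warmup Examples

**Fitted Coordinates Cost One Measurement Each.** Let $(B_1,B_2)$ be a Gaussian matrix with $m$ rows, where $B_1$ has $n$ columns. Then $\min_{x_1}|B_1x_1+B_2x_2|^2=|Bx_2|^2$ for a Gaussian matrix $B$ with $m-n$ rows.

This suggests that after $k$ components have been learned, the rest of $W^*$ is seen through $m-n_k$ measurements. If the spectrum decays, $O(d)$ of them should reveal the next component. A proof must also deal with the learned components, which keep moving on a curved manifold.

**Commuting Measurements Remember the Past.** If all matrices are diagonal, then $\log W_{ii}(t)=\log W_{ii}(0)+2\int_0^tG_{ii}$. The next coordinate to grow is chosen by its accumulated gradient, whereas GLRL looks at the current one. In this setting GF does minimize the nuclear norm (Gunasekar et al., 2017).

Hence a proof of Theorem 1.1 has to use noncommutativity. We must show that at every saddle, the largest of the small components of $W$ turns toward the new greedy direction.

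## 5 Recovery at the Information-Theoretic Limit

Call $W_{\rm init}\succeq0$ *admissible* if it is positive definite on the top-$r$ eigenspace of $G(0)$. Every $W_{\rm init}\succ0$ is admissible. So is $U_0U_0^\top$ for almost every $U_0\in\mathbb R^{d\times p}$, at any width $p\ge r$.

**Theorem 5.1.** *Under Assumption 3.1, let $\mathcal A$ be Gaussian with*
$$m\ge n_r+C\gamma^{-6}d .$$
*With probability at least $1-e^{-d}$, the following hold for all $1\le k\le r$ and all admissible $W_{\rm init}$.*

*(a) The critical point $\overline W_k$ of GLRL exists and is the same for all small $\epsilon$. It has rank $k$, and $\|\overline W_k-W^*\|\le2\sigma_{k+1}$. The limiting trajectory $W_k^G$ exists and runs from $\overline W_{k-1}$ to $\overline W_k$.*

*(b) There are times $t_1(\alpha)<\dots<t_r(\alpha)$ such that, for every $t\in\mathbb R$,*
$$\lim_{\alpha\to0}\phi(\alpha W_{\rm init},t_k(\alpha)+t)=W_k^G(t).$$

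*(c) If $W^*$ has rank $r$, then $\displaystyle\lim_{\alpha\to0}\lim_{t\to\infty}\phi(\alpha W_{\rm init},t)=W^*$.*

Since $n_r\ge rd/2$, the required sample size is $(1+o(1))n_r$ whenever $\gamma r^{1/6}\to\infty$. If $W^*$ has rank larger than $r$, parts (a) and (b) show that GF passes within $2\sigma_{r+1}+o(1)$ of it.

### 5.1 A Swept Isometry Property

Let $H$ be a PSD operator on $\mathbb S_d$, with block form $\begin{pmatrix}a&b\\b^*&e\end{pmatrix}$ on $T_k\oplus N_k$ and $a\succ0$. For each $Z$ there is a unique $X$ with $(HX)_T=Z_T$ and $X_N=Z_N$. Define $\mathcal E_kZ=HX-X$. Solving for $X$ gives
$$\mathcal E_k=\begin{pmatrix}I-a^{-1}&a^{-1}b\\ b^*a^{-1}&e-b^*a^{-1}b-I\end{pmatrix}.\tag{2}$$
This exchange of input and output on $T_k$ is the sweep operation of linear regression.

**Definition 5.2.** The *swept isometry constant* is $\delta_k(H)=\max_{Z\ne0}\|\mathcal E_kZ\|/\|Z\|_*$.

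Thus, for every $X\in\mathbb S_d$,
$$\|HX-X\|\le\delta_k(H)\big(\|(HX)_T\|_*+\|X_N\|_*\big).\tag{3}$$
For $k=0$ this is a standard consequence of RIP. For $k>0$ the right side involves the gradient in the learned directions, in place of the error in those directions.

**Definition 5.3.** Let $\delta=c_0\gamma^3$, where $c_0$ is a sufficiently small absolute constant. Let $\Omega$ be the set of operators $\mathcal A$ that are injective on $T_r$ and admit $\beta_0,\dots,\beta_r>0$ with $\beta_{k-1}\le2\beta_k$ and $\delta_k(Q/\beta_k)<\delta$ for all $k$. This set is open. Call $\mathcal A\in\Omega$ *decoupled* if $QX=mX$ for all $X\in T_r$ and $\|Q(\sum_{i>r}\sigma_iv_iv_i^\top)\|<m\sigma_r$.

**Proposition 5.4.** *In the setting of Theorem 5.1, with probability at least $1-e^{-d}$, $\mathcal A$ lies in a connected component of $\Omega$ that contains a decoupled operator.*

The path to a decoupled operator is built by adding infinitely many measurements and compressing back to $m$ (Appendix B).

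### 5.2 The Phases of GLRL

**Proposition 5.5.** *Theorem 5.1(a) holds for every $\mathcal A\in\Omega$, and each $\overline W_k$ is an analytic function of $\mathcal A\in\Omega$.*

The idea is that throughout phase $k$, the matrix $G(W)/\beta_k$ equals $W^*-W$ up to an error much smaller than $\sigma_k-\sigma_{k+1}$. The proof is in Appendix C.

### 5.3 Equivalence Between GF and GLRL

To follow the small components of $W$, we follow subspaces. For symmetric $M$, the orthogonal projector onto a subspace carried by $\dot x=Mx$ satisfies
$$\dot P=\mathcal R(M,P):=(I-P)MP+PM(I-P).$$
Put $M(W)=G(W)+2\operatorname{tr}(Q)\,W$. The second term places the learned directions at the top of the spectrum.

Call $\mathcal A\in\Omega$ *separated* if $\lambda_j(M(\overline W_k))>\lambda_{j+1}(M(\overline W_k))$ for all $0\le k<j\le r$. In that case let $\overline P_{k,j}$ be the projector onto the top-$j$ eigenspace of $M(\overline W_k)$. For $1\le k\le j\le r$, Lemma C.1 gives a unique solution $P_{k,j}(t)$ of $\dot P=\mathcal R(M(W_k^G(t)),P)$ that tends to $\overline P_{k-1,j}$ as $t\to-\infty$.

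**Definition 5.6.** A separated operator is *aligned* if $P_{k,j}(t)\to\overline P_{k,j}$ as $t\to+\infty$, for all $1\le k<j\le r$.

**Proposition 5.7.** *In a component of $\Omega$ that contains a decoupled operator, almost every operator is aligned.*

Alignment fails only where an analytic determinant vanishes, and it can be checked directly at a decoupled operator (Appendix D).

**Proposition 5.8.** *Parts (b) and (c) of Theorem 5.1 hold for every aligned operator.*

This is proved in Appendix E.

*Proof of Theorem 5.1.* The set $\Omega$ has countably many components, and the Gaussian law has a density. By Propositions 5.4 and 5.7, $\mathcal A$ is aligned with probability at least $1-e^{-d}$. Now apply Propositions 5.5 and 5.8. ∎

## 6 Benefits of Greedy Learning: Comparison with the Nuclear Norm

The next two facts are known. Appendix F includes short proofs.

**Proposition 6.1.** *Let $W^*$ have rank $r$, and let $\mathcal A$ be Gaussian.*

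*(i) If $m<n_r$, then almost surely every neighborhood of $W^*$ contains other matrices of $\mathcal M_r$ with the same measurements.*

*(ii) Fix $\varepsilon\in(0,1)$. If $d\to\infty$, $r=o(d)$ and $n_r\le m\le(3-\varepsilon)rd$, then with probability tending to one, $W^*$ does not minimize the nuclear norm among PSD solutions.*

**Corollary 6.2.** *Fix $\gamma$, and let $W^*$ have rank $r$ with $C\gamma^{-6}\le r=o(d)$. Take $m=2rd$ Gaussian measurements. With probability tending to one, GF with infinitesimal initialization recovers $W^*$ and nuclear norm minimization does not.*

## 7 Conclusion and Future Directions

For decaying spectra, the implicit bias of GF recovers a low-rank matrix from almost as few measurements as identify it. Two questions remain open. The first is the threshold for flat spectra, where our continuation argument does not apply. The second is a quantitative form of Proposition 5.7, which is needed for explicit bounds on the initialization scale.

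## A Preliminary Lemmas

We use the following standard facts.

**(F1)** A bounded gradient flow trajectory of an analytic function converges. A trajectory started near a local minimizer converges, and its limit tends to that minimizer as the starting point does (Łojasiewicz, 1984; see also Li, Luo and Lyu, 2021).

**(F2)** The local stable and unstable manifolds of a hyperbolic equilibrium of an analytic family of vector fields are analytic, jointly in the parameter (Cabré et al., 2003). An orbit that stays close enough to the equilibrium for all $t\le0$ lies on the unstable manifold.

**(F3)** Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. A relatively closed set covered by countably many submanifolds of codimension at least two is null, and it does not disconnect a connected open set.

**(F4)** If $k\le r$ and $\|E\|\le\gamma\sigma_k/100$, then $W^*+E$ has a gap after its $k$-th eigenvalue, and its top-$k$ projector is within $1/99$ of $\Pi_k$ in spectral norm. This follows from the Weyl and Davis–Kahan inequalities.

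**(F5)** If $\lambda_j(M)>\lambda_{j+1}(M)$, the top-$j$ projector of $M$ is an equilibrium of $\mathcal R(M,\cdot)$. The linearization there is self-adjoint, with eigenvalues $\lambda_l(M)-\lambda_i(M)<0$ for $i\le j<l$. At the complementary projector the signs are reversed.

For $W\succeq0$ of rank at least $j$, put $\rho_j(W)=\lambda_{j+1}(W)/\lambda_j(W)$. When $\rho_j<1$, let $P_j(W)$ be the top-$j$ projector of $W$. The next lemma is a form of the singular value dynamics of Arora et al. (2019).

**Lemma A.1.** *Along (1), let $(\lambda_i,q_i)$ be the eigenpairs of $W$. Except at isolated times,*
$$\dot\lambda_i=2\lambda_i\,q_i^\top Gq_i,\qquad \dot\rho_j=2\rho_j\,(q_{j+1}^\top Gq_{j+1}-q_j^\top Gq_j).$$
*While $\rho_j\le1/2$, we have $\dot P_j=\mathcal R(M(W),P_j)+O(\rho_j\|G\|_F)$.*

*Proof.* The curve $W(t)$ is analytic, so it has analytic eigenpairs, whose order changes only at isolated times. We have $q_l^\top\dot Wq_i=(\lambda_i+\lambda_l)q_l^\top Gq_i$. Taking $l=i$ gives the first two formulas. For $i\le j<l$, the $(l,i)$ entry of $\dot P_j$ is $\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}q_l^\top Gq_i$. The fraction is $1+O(\rho_j)$, and $q_l^\top Gq_i=q_l^\top M(W)q_i$. ∎

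## B Proof of Proposition 5.4

Extend $A_1,\dots,A_m$ to an infinite independent sequence. Let $Q_s=\sum_{i\le s}A_i\otimes A_i$ for integer $s$, and interpolate linearly for real $s$.

**Step 1: all sample sizes at once.** We claim that with probability at least $1-e^{-d}$,
$$\delta_k\big(Q_s/(s-n_k)\big)\le\delta/4\qquad\text{for all }0\le k\le r\text{ and all real }s\ge m.\tag{4}$$

Completing the square in (2) gives
$$\langle Z,\mathcal E_kZ\rangle=\min_{X\in Z_N+T_k}\big(\langle X,HX\rangle-2\langle Z_T,X\rangle\big)+\|Z_T\|_F^2-\|Z_N\|_F^2 .$$
So this quadratic form is nondecreasing in $H$.

Fix $Z$ and an integer $s\ge m$. Let $\nu=s-n_k$ and $H=Q_s/\beta$ with $\beta=\nu\pm1$. Let $B_T,B_N$ be the restrictions of the first $s$ measurements to $T_k,N_k$. These are independent Gaussian matrices, and:

- $\langle Z_T,(B_T^*B_T)^{-1}Z_T\rangle=\|Z_T\|_F^2/\chi$, with $\chi\sim\chi^2_{\nu+1}$.
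- The part of $B_NZ_N$ orthogonal to the range of $B_T$ has squared norm $\chi'\|Z_N\|_F^2$, with $\chi'\sim\chi^2_\nu$.
- Given $B_T$, the variable $\langle Z_T,(B_T^*B_T)^{-1}B_T^*B_NZ_N\rangle$ is centered Gaussian with variance $\|Z_T\|_F^2\|Z_N\|_F^2/\chi$.

Hence, for a standard normal $g$,
$$\langle Z,\mathcal E_kZ\rangle=\Big(1-\frac\beta\chi\Big)\|Z_T\|_F^2+\frac{2g}{\sqrt\chi}\|Z_T\|_F\|Z_N\|_F+\Big(\frac{\chi'}\beta-1\Big)\|Z_N\|_F^2 .$$
Chi-square and Gaussian tail bounds give
$$|\langle Z,\mathcal E_kZ\rangle|\le\tfrac\delta8\|Z\|_F^2\tag{5}$$
with probability at least $1-Ce^{-c\delta^2\nu}$.

Take a $1/8$-net of the unit sphere with at most $17^d$ points. Impose (5) for all $Z=xx^\top\pm yy^\top$ with $x,y$ in the net, all $k$, all integers $s\ge m$, and both values of $\beta$. The failure probability is at most
$$Cd\,17^{2d}\,\delta^{-2}e^{-c\delta^2(m-n_r)}\le e^{-d},$$
by the hypothesis on $m$ and $\gamma\ge1/d$.

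For real $s'\in[s,s+1]$ we have $Q_s/(\nu+1)\preceq Q_{s'}/(s'-n_k)\preceq Q_{s+1}/\nu$. By monotonicity, (5) holds for the middle operator too. Polarization then gives $|\langle xx^\top,\mathcal E_k(yy^\top)\rangle|\le\delta/8$ on the net.

The constant $\delta_k$ is the maximum of this expression over all unit $x,y$. Since $\|xx^\top-x'x'^\top\|_*\le2|x-x'|$, we get $\delta_k\le\delta/8+\delta_k/2$. This proves (4).

**Step 2: compression to $m$ measurements.** Put $H_s=(m/s)Q_s$ and $\beta_k(s)=m(s-n_k)/s$. By the strong law of large numbers, these almost surely extend continuously to $s=\infty$, with $H_\infty=mI$ and $\beta_k(\infty)=m$. Also $\beta_k\le\beta_{k-1}\le2\beta_k$, because $m-n_r\ge d$.

Let $a_s,b_s,e_s$ be the blocks of $H_s$ on $T_r\oplus N_r$, and let $\Gamma_s=e_s-b_s^*a_s^{-1}b_s$. A block QR factorization gives an isometry $O:T_r\oplus\mathbb R^{m-n_r}\to\mathbb R^m$ and a map $B$ with $B^*B=\Gamma_m$, such that the path
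$$\mathcal A_s=O\begin{pmatrix}a_s^{1/2}&a_s^{-1/2}b_s\\0&\theta_s^{1/2}B\end{pmatrix},\qquad\theta_s=\frac{\beta_r(s)}{\beta_r(m)},\qquad s\in[m,\infty],$$
starts at $\mathcal A_m=\mathcal A$.

We have $\mathcal A_s^*\mathcal A_s=H_s+J_s$, where $J_s=0\oplus(\theta_s\Gamma_m-\Gamma_s)$. The operator $J_s/\beta_r(s)$ is the difference of the lower right blocks of (2) at $m$ and at $s$, with $k=r$. By (4), its nuclear-to-spectral norm is at most $\delta/2$.

Since $N_r\subseteq N_k$, adding $J_s$ changes $\mathcal E_k$ only by $J_s/\beta_k(s)$. Therefore $\delta_k(\mathcal A_s^*\mathcal A_s/\beta_k(s))\le3\delta/4$, and the whole path lies in $\Omega$.

Finally, $\mathcal A_\infty^*\mathcal A_\infty=mI\oplus m\Gamma_m/\beta_r(m)$. It maps $\sum_{i>r}\sigma_iv_iv_i^\top$ to a matrix of norm at most $m\sigma_{r+1}(1+\delta/\gamma)<m\sigma_r$. So $\mathcal A_\infty$ is decoupled. ∎

## C Proof of Proposition 5.5

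Fix $\mathcal A\in\Omega$ and its constants $\beta_k$. Testing (2) on a rank-one matrix in $N_k$ shows that $\beta_k\le2\operatorname{tr}Q$.

Call $W\in\mathcal M_k$ *$k$-regular* if, with $E=G(W)/\beta_k+W-W^*$:

- **(R1)** $\|E\|\le\gamma\sigma_{k+1}/100$;
- **(R2)** $W$ is the top-$k$ part of the eigendecomposition of $W^*+E$;
- **(R3)** the Hessian of $f|_{\mathcal M_k}$ at $W$ is positive definite.

By (R2), $G(W)/\beta_k$ is the remaining part of that eigendecomposition, so $G(W)W=0$. Weyl's inequality, (R1) and (R2) give
$$\|W-W^*\|\le2\sigma_{k+1},\qquad \|G(W)\|/\beta_k\le(1+\tfrac\gamma{100})\sigma_{k+1}\le(1-\tfrac\gamma2)\lambda_k(W),\tag{6}$$
where the last inequality is for $k\ge1$.

Suppose $k<r$. By (F4), the top eigenvalue of $G(W)$ is positive and simple. Let $u$ be its eigenvector. Then $\operatorname{range}W\oplus\mathbb Ru$ is the top-$(k+1)$ eigenspace of $W^*+E$. By (6), it is also the top-$(k+1)$ eigenspace of $M(W)$, with a gap.

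The map $Y\mapsto YW+WY$ is positive definite on the tangent space of $\mathcal M_k$ and vanishes on the normal space. So (1) is a Riemannian gradient flow on $\mathcal M_k$, and (R3) makes $W$ a hyperbolic sink there.

The origin is $0$-regular, since (3) gives $\|E\|\le\delta\sigma_1/\gamma$. For the induction, fix $1\le k\le r$ and a $(k-1)$-regular point $\overline W_{k-1}$.

### C.1 Leaving a Saddle

Let $J$ be a set with $k\in J\subseteq\{k,\dots,r\}$, such that $M(\overline W_{k-1})$ has a gap after its $j$-th eigenvalue for each $j\in J$. The choice $J=\{k\}$ is always allowed. Consider the analytic manifold of tuples $(W,(P_j)_{j\in J})$, where $P_j$ is an orthogonal projector of rank $j$ and $W=P_kWP_k\in\mathbb S_d$. On it define the *lifted system*
$$\dot W=GW+WG,\qquad\dot P_j=\mathcal R(M(W),P_j).\tag{7}$$
The constraint is preserved because $\mathcal R(M(W),P_k)=\mathcal R(G(W),P_k)$.

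**Lemma C.1.** *The point $z=(\overline W_{k-1},(\overline P_{k-1,j})_{j\in J})$ is a hyperbolic equilibrium of (7) with a one-dimensional unstable manifold. Exactly one of its two branches has $W\succeq0$, and on this branch $W$ has rank $k$.*

*Proof.* Let $h$ be the determinant of $W$ on $\operatorname{range}P_k$. At $z$ we have $h=0$ and $dh\ne0$. Along (7), $\dot h=2\operatorname{tr}(P_kG)\,h$. So $\{h=0\}$ is an invariant hypersurface near $z$, with normal eigenvalue $2\lambda_1(G(\overline W_{k-1}))>0$.

Near $z$, this hypersurface fibers over $\mathcal M_{k-1}$, and the flow on the base is (1). The base directions are stable by (R3), and the fiber directions are stable by (F5). Hence there is exactly one unstable direction, and it is transverse to $\{h=0\}$. The required branch is the one with $h>0$. ∎

Call this the *positive branch*, and write its components as $W_k^G(t)$ and $P_{k,j}(t)$. Up to a time shift, it is the only nonconstant orbit with $W\succeq0$ that tends to $z$ as $t\to-\infty$. Hence $W_k^G$ does not depend on $J$, and $P_{k,j}$ has the uniqueness property stated in Section 5.3.

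The GLRL starting point, lifted to $(\overline W_{k-1}+\epsilon u_ku_k^\top,\overline P_{k-1,k})$, has $h>0$ and tends to $z$. Its orbit leaves a fixed small neighborhood of $z$, because $h$ grows exponentially there. By (F2), the exit points accumulate only on the positive branch as $\epsilon\to0$. So $W_k^G$ is the limiting trajectory of phase $k$.

### C.2 Two Error Bounds

For the rest of this appendix write
$$H=Q/\beta_k,\quad\Delta=W-W^*,\quad\widehat G=-H\Delta,\quad E=\widehat G+\Delta,\quad\ell=\langle\Delta,H\Delta\rangle,$$
and put $D=\|\Delta\|$, $\sigma=\sigma_k$ and $K=20/\sqrt\gamma$. Assumption 3.1 gives
$$\sum_{i\le k}\frac1{\sigma_i}\le\frac1{\gamma\sigma},\qquad\sum_{i\le k}\frac1{\sqrt{\sigma_i}}\le\frac2{\gamma\sqrt\sigma},\qquad\sum_{i\ge l}\sigma_i\le\frac{\sigma_l}\gamma .$$

**Lemma C.2.** *If $W=UU^\top$ has rank at most $k$ and $D\le K\sigma$, then*
$$\|E\|\le\frac{C\delta}\gamma\Big(KD+\sqrt{K/\sigma}\,\|\widehat GU\|\Big),\qquad D\le3\sqrt\ell .$$

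*Proof.* Write $W=\sum_{i\le k}\lambda_iq_iq_i^\top$. By Weyl's inequality, $\sigma_{k+1}\le D$ and $\sigma_i\le\lambda_i+D$. Hence $\lambda_i|\Pi_k^\perp q_i|\le\|\Pi_k^\perp W\|\le2D$, and so $\sigma_i|\Pi_k^\perp q_i|\le3D$. It follows that
$$\sum_{i\le k}|\Pi_k^\perp q_i|\le\frac{3D}{\gamma\sigma},\qquad\|\Delta_N\|_*\le\sum_{i\le k}\lambda_i|\Pi_k^\perp q_i|^2+\sum_{i>k}\sigma_i\le\frac{7KD}\gamma.\tag{8}$$

For symmetric $Y$ we have $Y_T=\Pi_kY+\Pi_k^\perp Y\Pi_k$. Since $\sigma_iv_i=Wv_i-\Delta v_i$,
$$\|Y_T\|_*\le2\sum_{i\le k}|Yv_i|\le2\sum_{i\le k}\frac{|YWv_i|+D\|Y\|}{\sigma_i}.\tag{9}$$
Take $Y=\widehat G$, and use $|U^\top v_i|^2\le\sigma_i+D\le2K\sigma_i$ and $\|\widehat G\|\le D+\|E\|$. This gives
$$\|\widehat G_T\|_*\le\frac C\gamma\Big(\sqrt{K/\sigma}\,\|\widehat GU\|+KD+K\|E\|\Big).$$
Insert this and (8) into (3) with $X=\Delta$. The term $C\delta K\|E\|/\gamma$ is absorbed on the left, which proves the first bound.

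For the second, choose a unit $x$ with $|x^\top\Delta x|=D$ and put $Z=xx^\top$. The matrix $X$ in the definition of $\mathcal E_kZ$ satisfies
$$X=Z-(\mathcal E_kZ)_T,\qquad HX=Z+(\mathcal E_kZ)_N.$$
Thus $\langle X,HX\rangle\le1+3\delta\le4$. By Cauchy–Schwarz and (8),
$$D\le|\langle HX,\Delta\rangle|+|\langle\mathcal E_kZ,\Delta_N\rangle|\le2\sqrt\ell+7\delta KD/\gamma\le2\sqrt\ell+D/3.\qquad∎$$

### C.3 Reaching the Next Saddle

**Lemma C.3.** *As $t\to+\infty$, $W_k^G(t)$ converges to a $k$-regular point $\overline W_k$.*

*Proof.* Rescale time by $\beta_k$, and write $W_k^G=UU^\top$ with $U\in\mathbb R^{d\times k}$ and $\dot U=\widehat GU$.

**Step 1: the initial loss.** At $\overline W_{k-1}$, (6) and $\beta_{k-1}\le2\beta_k$ give $D\le2\sigma$ and $\|\widehat G\|\le3\sigma$. Let $R$ project onto $\ker\overline W_{k-1}$. Then $\widehat G=R\widehat GR$ and $\sigma_i|Rv_i|=|R\Delta v_i|\le2\sigma$. So the value of $\ell$ there is
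$$\ell_0=\langle\widehat G,W^*\rangle\le3\sigma\Big(\sum_{i<k}\frac{4\sigma^2}{\sigma_i}+\sum_{i\ge k}\sigma_i\Big)\le\frac{15\sigma^2}\gamma\le\frac{K^2\sigma^2}{16}.$$

**Step 2: $E$ stays small.** Consider the maximal time interval starting at $-\infty$ on which $D\le K\sigma$ and $\|\widehat G\|\le2K\sigma$. On it $\dot\ell=-4\|\dot U\|_F^2$, and
$$\frac d{dt}\|\dot U\|_F^2=2\langle\dot U,\widehat G\dot U\rangle-\langle\dot W,H\dot W\rangle\le4K\sigma\|\dot U\|_F^2=-K\sigma\dot\ell .$$
Also $\|\dot U\|_F^2=\operatorname{tr}(\widehat GW\widehat G)\to0$ as $t\to-\infty$. Integrating gives $\|\dot U\|_F^2\le K\sigma\ell_0\le K^3\sigma^3$. For small $c_0$, Lemma C.2 now yields
$$\|E\|\le C\delta K^2\sigma/\gamma\le\gamma\sigma/100,\qquad D\le\tfrac34K\sigma.\tag{10}$$
Since $\|\widehat G\|\le D+\|E\|$, both defining inequalities remain strict. So (10) holds for all $t$. By (F1), $W_k^G(t)$ converges to a critical point $\overline W_k$.

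**Step 3: the range stays near the signal.** Put $S=W^*+E=\widehat G+W$. The range of $W$ is carried by $\dot x=\widehat Gx$. It is therefore also carried by $\dot x=Sx$, since $W$ maps into that range.

The cone $\mathcal C=\{x:|\Pi_k^\perp x|\le|\Pi_kx|\}$ is forward invariant for the latter equation. Indeed, at a nonzero boundary point,
$$\frac d{dt}\big(|\Pi_kx|^2-|\Pi_k^\perp x|^2\big)\ge(\sigma_k-\sigma_{k+1}-2\|E\|)|x|^2>0 .$$
As $t\to-\infty$, the range of $W$ tends to $\operatorname{range}\overline P_{k-1,k}$, whose nonzero vectors are interior to $\mathcal C$ by (F4). So the range lies in $\mathcal C$ for all $t$.

For unit $q\in\mathcal C$ we have $q^\top Sq\ge\sigma/3$. Lemma A.1 gives $\dot\lambda_k\ge2\lambda_k(\sigma/3-\lambda_k)$, so $\overline W_k$ has rank $k$.

**Step 4: (R1) and (R2).** From now on, all quantities are evaluated at $W=\overline W_k$. Since $\widehat GW=0$, the matrices $S$ and $W$ agree on $\operatorname{range}W$. This range is thus a $k$-dimensional invariant subspace of $S$ contained in $\mathcal C$. By (F4), $\mathcal C$ contains no nonzero vector orthogonal to the top-$k$ eigenspace of $S$. So the range equals that eigenspace, which is (R2).

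It follows that $D\le\sigma_{k+1}+2\|E\|$. Lemma C.2 with $\widehat GU=0$ gives $\|E\|\le\gamma D/200$. Together these imply $D\le2\sigma_{k+1}$ and (R1).

**Step 5: (R3).** Let $P$ project onto $\operatorname{range}W$, and let $W^+$ be the pseudoinverse. Tangent vectors to $\mathcal M_k$ are the $X$ with $(I-P)X(I-P)=0$. For each of them, $\mathcal M_k$ contains a curve
$$W+tX+t^2(I-P)XW^+X(I-P)+O(t^3).$$
Hence the Hessian of $f/\beta_k$ is the member $\theta=1$ of the family of quadratic forms
$$\langle X,HX\rangle-2\theta\langle\widehat G,XW^+X\rangle,\qquad\theta\in[0,1].$$
The member $\theta=0$ is PSD. It therefore suffices to show that no member has a kernel.

Let $X$ be in the kernel of one of them, and put $Y=HX$. Then $Y-\theta(\widehat GXW^++W^+X\widehat G)$ is normal to $\mathcal M_k$, so $YP=\theta\widehat GXW^+$. By (6),
$$\|YP\|\le(1-\gamma/2)\|XP\|,\qquad\|YW\|\le\sigma\|X\|.$$

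Now (9) gives $\|Y_T\|_*\le4(\|X\|+\|Y\|)/\gamma$. Since $X=PX+(I-P)XP$, we have $\|X\|\le2\|XP\|$, and (8) gives $\|X_N\|_*\le12\|X\|/\gamma$. Substituting in (3) yields $\|Y-X\|\le\gamma\|X\|/10$. Therefore
$$\|XP\|\le(1-\gamma/2+\gamma/5)\|XP\|,$$
which forces $X=0$. ∎

*Proof of Proposition 5.5.* The basin of the sink $\overline W_k$ is open in $\mathcal M_k$ and contains $W_k^G$. So phase $k$ of GLRL ends at $\overline W_k$ for all small $\epsilon$. Induction and (6) give part (a).

Suppose $\overline W_{k-1}$ is analytic in $\mathcal A$. By (F2), locally in $\mathcal A$ we can fix the time origin so that $W_k^G(t)$ is analytic in $\mathcal A$ for each $t$. The sink $\overline W_k$ has an analytic continuation by the implicit function theorem. For nearby operators, this continuation attracts a fixed neighborhood in $\mathcal M_k$, and $W_k^G$ enters that neighborhood. So the continuation equals $\overline W_k(\mathcal A)$. ∎

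## D Proof of Proposition 5.7

Let $\Omega_0$ be the given component, and let $\Omega_1\subseteq\Omega_0$ be its open subset of separated operators.

**Step 1: $\Omega_1$ is connected and has full measure.** Fix $k<r$. By (6), the eigenvalues of $M(\overline W_k)$ after the $k$-th are those of $G(\overline W_k)$ restricted to $\ker\overline W_k$. Express this restriction in a local orthonormal frame that depends smoothly on $\overline W_k$, and let $\Psi(\mathcal A)$ be its traceless part. We claim that $\Psi$ is a submersion.

Let $\xi=\mathcal A(W^*-\overline W_k)$, which is nonzero because $G(\overline W_k)\neq0$. Let $Z\in\mathbb S_d$ satisfy $Z\overline W_k=0$ and $\langle Z,W^*\rangle=0$. Consider the operators
$$\mathcal A+\tau\,\xi\,\langle Z,\cdot\rangle .$$
At the fixed matrix $\overline W_k$ the residual remains $\xi$, and $G$ changes by $\tau|\xi|^2Z$. So this matrix remains critical. By nondegeneracy, it is still the $k$-th critical point of GLRL for small $\tau$.

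The projector onto $\ker\overline W_k$ has positive inner product with $W^*$, since $\operatorname{rank}W^*>k$. Adding a multiple of this projector, we can satisfy $\langle Z,W^*\rangle=0$ with any prescribed traceless part of $Z$. This proves the claim, and (F3) completes the step.

**Step 2: failure of alignment is an analytic condition.** Fix $1\le k<j\le r$ and work near a point of $\Omega_1$. For $W\in\mathcal M_k$ and projectors $R$ of rank $d-j$, consider (1) together with $\dot R=\mathcal R(M(W),R)$.

At the equilibrium $(\overline W_k,I-\overline P_{k,j})$, the base directions are stable, and the fiber directions are unstable by (F5). By (F2), the local stable manifold is an analytic graph $R=R(W,\mathcal A)$. For $t\ge t_0$, with $t_0$ large and fixed, put $R(t)=R(W_k^G(t),\mathcal A)$. Then
$$\mathcal D(\mathcal A)=\det\big(P_{k,j}(t_0)+R(t_0)\big)$$
is analytic, by Lemma C.1 and (F2).

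This determinant is nonzero exactly when the ranges of $P_{k,j}$ and $R$ are complementary. Both ranges are carried by $\dot x=M(W_k^G(t))x$, so complementarity does not depend on time. If $P_{k,j}(t)\to\overline P_{k,j}$, then $P_{k,j}(t)+R(t)\to I$, and hence $\mathcal D\ne0$.

Conversely, suppose $\mathcal D\ne0$. We have $M(W_k^G(t))\to M(\overline W_k)$. By (F5), a solution $P^\circ(t)$ started at $\overline P_{k,j}$ at a late enough time converges to $\overline P_{k,j}$.

Vectors carried in the range of $P^\circ$ have exponential growth rate at least $\lambda_j(M(\overline W_k))-o(1)$. Those in the range of $R$ have rate at most $\lambda_{j+1}(M(\overline W_k))+o(1)$. The range of $P_{k,j}$ is the graph of a linear map from the first range to the second. The gap forces the norm of this map to zero, so $P_{k,j}(t)\to\overline P_{k,j}$.

Thus the set where alignment fails for $(k,j)$ is locally the zero set of an analytic function. Since $\Omega_1$ is connected, this set is either null or all of $\Omega_1$.

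**Step 3: a decoupled operator is aligned.** For such an operator, $Q$ preserves $T_r$ and $N_r$. By induction, $\overline W_k=\sum_{i\le k}\sigma_iv_iv_i^\top$ and
$$W_k^G(t)=\overline W_{k-1}+w(t)v_kv_k^\top,\qquad\dot w=2mw(\sigma_k-w).$$
Along these curves, $v_1,\dots,v_r$ are eigenvectors of $M(W)$. At $\overline W_k$, their eigenvalues are $2\operatorname{tr}(Q)\sigma_i$ for $i\le k$ and $m\sigma_i$ for $k<i\le r$. These decrease strictly and exceed all other eigenvalues.

So the operator is separated, and $P_{k,j}(t)\equiv\Pi_j=\overline P_{k,j}$. Each failure set of Step 2 is therefore null. ∎

## E Proof of Proposition 5.8

Fix an aligned operator. Constants in this appendix may depend on it.

For $k<r$, say that a sequence $X_n\succeq0$ of rank at least $r$ *approaches $\overline W_k$ in order* if
$$X_n\to\overline W_k,\qquad\rho_j(X_n)\to0,\qquad P_j(X_n)\to\overline P_{k,j}\qquad(k<j\le r).$$

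**Lemma E.1.** *Let $X_n$ approach $\overline W_{k-1}$ in order. For large $n$ there is a time $t_n$ at which the loss along $\phi(X_n,\cdot)$ equals $f(W_k^G(0))$, and $\phi(X_n,t_n+t)\to W_k^G(t)$ for every $t$. If $k<r$, then $\phi(X_n,s_n)$ approaches $\overline W_k$ in order for suitable times $s_n$.*

*Proof.* Put $\overline M=M(\overline W_{k-1})$. Choose $\varepsilon$ small, and then $\eta$ much smaller. Consider the region
$$\|W-\overline W_{k-1}\|_F\le\eta,\qquad\rho_j(W)\le\eta,\qquad\|P_j(W)-\overline P_{k-1,j}\|_F\le\varepsilon\qquad(k\le j\le r).$$
It contains $X_n$ for large $n$. In this region $\lambda_k(W)\le\eta$, and therefore
$$q_j^\top Gq_j\ge\lambda_j(\overline M)-O(\varepsilon),\qquad q_{j+1}^\top Gq_{j+1}\le\lambda_{j+1}(\overline M)+O(\varepsilon).$$
Lemma A.1 has three consequences there.

- Each $\rho_j$ is nonincreasing, by separation.
- The eigenvalue $\lambda_k(W)>0$ grows exponentially, since $\lambda_k(\overline M)>0$.
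- Each $P_j$ solves $\dot P_j=\mathcal R(\overline M,P_j)+O(\eta)$. By (F5), it cannot leave its $\varepsilon$-ball.

So the flow leaves the region at a finite time $\tau_n$, with $\|W-\overline W_{k-1}\|_F=\eta$. Since $X_n$ tends to an equilibrium, $\tau_n\to\infty$.

For fixed $\tau>0$, the solutions are uniformly bounded on $[0,\tau_n+\tau]$. As $|\dot\rho_j|\le4\|G\|\rho_j$, the ratios $\rho_j$ tend to zero uniformly on that interval. By the Arzelà–Ascoli theorem, every subsequence of $(W,P_k,\dots,P_r)(\tau_n+\cdot)$ has a further subsequence that converges locally uniformly on $\mathbb R$.

By Lemma A.1 the limit solves (7), and it satisfies $W=P_kWP_k\succeq0$. It stays near $z$ for $t\le0$ and differs from $z$ at $t=0$. By (F2) and Lemma C.1, it is a time shift of the positive branch.

The loss decreases strictly along $W_k^G$, so recentering at $t_n$ removes the shift. Thus the full recentered sequence converges to $(W_k^G,P_{k,k},\dots,P_{k,r})$. By alignment, the components $W_k^G$ and $P_{k,j}$ with $j>k$ tend to $\overline W_k$ and $\overline P_{k,j}$ as $t\to+\infty$. Letting $s_n-t_n\to\infty$ slowly enough proves the last claim. ∎

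*Proof of Proposition 5.8.* Let $\alpha_n\to0$. For fixed $\tau$,
$$\alpha_n^{-1}\phi(\alpha_nW_{\rm init},\tau)\to Y_\tau:=e^{\tau G(0)}W_{\rm init}e^{\tau G(0)}.$$

Let $\mu_i$ be the eigenvalues of $G(0)=M(0)$. For $j\le r$, let $\omega_j$ be the exterior product of its top $j$ unit eigenvectors. By separation and admissibility, $e^{-2\tau(\mu_1+\dots+\mu_j)}\bigwedge^jY_\tau$ tends to a positive multiple of $\omega_j\omega_j^\top$ as $\tau\to\infty$.

The two largest eigenvalues of $\bigwedge^jY_\tau$ have ratio $\rho_j(Y_\tau)$, and its top eigenvector represents the range of $P_j(Y_\tau)$. Hence $\rho_j(Y_\tau)\to0$ and $P_j(Y_\tau)\to\overline P_{0,j}$. If $\tau_n\to\infty$ slowly enough, then $\phi(\alpha_nW_{\rm init},\tau_n)$ approaches $\overline W_0$ in order.

Apply Lemma E.1 for $k=1,\dots,r$. This proves (b), with $t_k(\alpha)$ the time at which the loss equals $f(W_k^G(0))$.

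If $W^*$ has rank $r$, then $\overline W_r=W^*$ by (6). By (b), there are times $s(\alpha)$ with $\phi(\alpha W_{\rm init},s(\alpha))\to W^*$. The square roots of these matrices tend to $(W^*)^{1/2}$, a global minimizer of $U\mapsto f(UU^\top)$. Fact (F1) now gives (c). ∎

## F Proof of Proposition 6.1

**(i)** Almost surely $\mathcal A$ maps $T_r$, the tangent space of $\mathcal M_r$ at $W^*$, onto $\mathbb R^m$. So near $W^*$, the solutions in $\mathcal M_r$ form a manifold of dimension $n_r-m>0$.

**(ii)** Suppose $W^*$ is a minimizer. Then the origin is not interior to the convex set
$$\{(\operatorname{tr}X+s,\ \mathcal AX):\ W^*+X\succeq0,\ s\ge0\}.$$
A supporting hyperplane gives $(\tau,\xi)\ne0$ with $\tau\ge0$, $\ \tau I-\mathcal A^*\xi\succeq0$ and $(\tau I-\mathcal A^*\xi)W^*=0$. In particular, $\xi\ne0$ and $(\mathcal A^*\xi)_T=\tau\Pi_r$.

As in Appendix B, the least-norm solution of the last equation has squared norm $\tau^2r/\chi$, with $\chi\sim\chi^2_{m-n_r+1}$. With probability tending to one, $\chi\le(2-\varepsilon/2)rd$. On that event,
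$$\lambda_1(\mathcal A^*\xi)\le\tau\le\sqrt{(2-\varepsilon/2)d}\;|\xi|.\tag{11}$$

Let $F(Z)$ be the mean of the top $\lceil\eta d\rceil$ eigenvalues of $Z$. It is $(\eta d)^{-1/2}$-Lipschitz in the Frobenius norm. For a fixed unit $\xi$, the matrix $\mathcal A^*\xi$ is standard Gaussian in $\mathbb S_d$. By the semicircle law, $\mathbb EF(\mathcal A^*\xi)\ge\sqrt{(2-\varepsilon/8)d}$ for small $\eta=\eta(\varepsilon)$ and large $d$. Gaussian concentration gives $F(\mathcal A^*\xi)\ge\sqrt{(2-\varepsilon/4)d}$, except with probability $e^{-c(\varepsilon)d^2}$.

With probability tending to one, $\mathcal A$ has operator norm at most $2d$, so $\xi\mapsto F(\mathcal A^*\xi)$ is $2\sqrt{d/\eta}$-Lipschitz. A net of the sphere whose mesh depends only on $\varepsilon$ has $e^{O(m)}=e^{o(d^2)}$ points. A union bound gives $F(\mathcal A^*\xi)>\sqrt{(2-\varepsilon/2)d}$ for all unit $\xi$. Since $\lambda_1\ge F$, this contradicts (11). ∎
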